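\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{\mathsf{KL}\big(#1\,\|\,#2\big)}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\gap}{\texttt{QRE-gap}_\tau}
\DeclareMathOperator{\spn}{sp}

\title{Independent Natural Policy Gradient in Potential Games:\\
A Short Convergence Proof via Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the agents in a potential game update simultaneously, their individual improvements can interfere with one another. Cen, Chen and Chi proved that independent entropy-regularized natural policy gradient (NPG) nevertheless finds an approximate quantal response equilibrium (QRE), with an iteration count that does not grow with the number of actions and grows only mildly with the number $N$ of agents.

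We give a short proof of their theorem. It rests on one observation: the potential minus $\min\{\sqrt N,\Phi_{\max}\}$ times the total entropy is \emph{convex}, where $\Phi_{\max}$ bounds the potential. This follows from a single second derivative, and the ascent property of NPG is then the tangent-line inequality. The proof allows a learning rate at least twice as large as the original one and halves the leading term of the bound. The same estimates also improve the decay of the average QRE gap from $1/\sqrt T$ to $1/T$ at any fixed level of regularization.
\end{abstract}

\section{Introduction}

In independent learning, each agent adjusts its policy using only its own payoffs. Potential games \cite{MS96} are a natural setting for such methods, since an agent that improves its payoff while the others stand still raises a common potential by the same amount. When everyone moves at once, the change in the potential also contains interaction terms. Bounding these terms one at a time forces the learning rate to shrink quickly with the size of the game.

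Cen, Chen and Chi \cite{CCC22} overcame this obstacle for natural policy gradient (NPG) with entropy regularization. They obtained a finite-time guarantee for finding a quantal response equilibrium (QRE), which is dimension-free in identical-interest games. Their analysis controls the interaction over a whole step of the algorithm, and needs two separate decompositions to do so. In this work we control it over an infinitesimal step instead. Only pairwise interactions between independent, centered random variables then remain, and convexity takes care of the passage to a whole step.

\subsection{Our contributions}

Let $N$ be the number of agents, $\Phi_{\max}$ the bound on the potential, $\tau$ the regularization parameter, and
\[
    L:=\min\{\sqrt N,\Phi_{\max}\}.
\]
\begin{itemize}
\item \textbf{A short proof of finite-time global convergence.} We prove the main theorem of \cite{CCC22} at full strength, with a wider range of learning rates and a smaller constant. The proof has one lemma, and its only outside tools are the inequalities of Cauchy--Schwarz and Pinsker.

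\item \textbf{A faster rate as a by-product.} For $\tau=\mathcal O(1)$, the same estimates show that
\[
    \mathcal O\left(\frac{(L+\tau)\Phi_{\max}}{\tau^2\epsilon\max\{\epsilon,\tau\}}\right)
\]
iterations suffice to find an $\epsilon$-QRE. For fixed $\tau$, this scales as $1/\epsilon$, compared with $1/\epsilon^2$ in \cite{CCC22}.
\end{itemize}

\subsection{Related works}

\paragraph{Independent NPG in games.}
The argument in \cite{CCC22} is the closest to ours and is the only earlier proof of the theorem that we know. We keep its overall plan: the potential limits how far the policies move, and slowly moving policies track their best responses. The recursion in our Step~2 is theirs, written modulo constant vectors; they in turn draw on \cite{CCCWC22,CWC21}. Later papers reuse parts of the original machinery. The agent-by-agent decomposition is carried over to Markov potential games in \cite{ABH24}, and the auxiliary sequence is used in \cite{SLKS24} to prove linear convergence in general games when $\tau$ is large. For a KL-regularized version of the update, \cite{CZ26} obtains an optimization error of $\widetilde{\mathcal O}(N^{3/2}/\sqrt T)$ in the sum of the agents' gaps. Without regularization, the method can need exponentially many iterations \cite{APPS26}.

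\paragraph{Convexity in place of smoothness.}
Asking that an objective become convex after adding a multiple of the mirror map is the idea of relative smoothness \cite{BDX11,BBT17,LFN18}. Given that property, our Step~1 is the standard argument from this literature and from the convex--concave procedure \cite{YR03}. KL-proximal updates of the same form also appear in parallel mean-field inference \cite{BBFF16}. Our contribution is a direct proof of the convexity property for potential games, with constant $L$. It uses likelihood ratios and the subtraction of a baseline, both familiar from policy gradient estimation \cite{Wil92}. The span seminorm used below is a standard device in dynamic programming \cite{Put94}.

\subsection{Notation and paper organization}

Write $[N]=\{1,\dots,N\}$, let $\Delta(\cA)$ be the set of distributions on $\cA$, and let $\mathbf 1$ be the vector of ones. Logarithms are natural and act entrywise. The \emph{span} of a vector $x$ is $\spn(x)=\max_a x(a)-\min_a x(a)$. It is a seminorm, it ignores multiples of $\mathbf 1$, and $\spn(x)\le2\|x\|_\infty$. For distributions $\mu,\nu$ on a finite set, put $\KL{\mu}{\nu}=\langle\mu,\log\mu-\log\nu\rangle$ and $\TV(\mu,\nu)=\frac12\|\mu-\nu\|_1$. The KL divergence is additive over product distributions, and
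\begin{equation}\label{eq:basic}
    |\langle x,\mu-\nu\rangle|\le\spn(x)\,\TV(\mu,\nu),
    \qquad
    \KL{\mu}{\nu}\ge2\,\TV(\mu,\nu)^2 .
\end{equation}
The first bound follows by centering $x$ at the midpoint of its range. The second is Pinsker's inequality \cite[Lemma 11.6.1]{CT06}.

Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:results} states the results. Section~\ref{sec:proof} and Appendix~\ref{app:lemma} together contain the entire proof of the theorem. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app:cor} proves the faster rate.

\section{Potential Games and Entropy Regularization}\label{sec:setup}

The setting and notation follow \cite{CCC22}.

\subsection{Potential games}

Each of $N$ agents chooses an action from a finite set $\cA$, and agent $i$ has utility $u_i:\cA^N\to[0,1]$. We write an action profile as $\bm a=(a_i,a_{-i})$. The game has a \emph{potential} $\Phi:\cA^N\to[0,\Phi_{\max}]$, meaning that a change in $a_i$ alone changes $u_i$ and $\Phi$ equally. Equivalently,
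\begin{equation}\label{eq:potential}
    \Phi(\bm a)-u_i(\bm a)\ \text{ does not depend on } a_i,\qquad i\in[N].
\end{equation}
A joint policy is a tuple $\pi=(\pi_1,\dots,\pi_N)\in\Delta(\cA)^N$, called \emph{fully mixed} if all its entries are positive. Convexity and derivatives always refer to this tuple. In expectations and divergences, $\pi$ stands for the product distribution on $\cA^N$. We set $u_i(\pi)=\E_{\bm a\sim\pi}[u_i(\bm a)]$ and $\Phi(\pi)=\E_{\bm a\sim\pi}[\Phi(\bm a)]$. The \emph{marginalized utility} of agent $i$ is
\[
    r_i^\pi(b)=\E_{\bm a\sim\pi}[u_i(b,a_{-i})],\qquad b\in\cA,
\]
so that $u_i(\pi)=\langle r_i^\pi,\pi_i\rangle$.

\subsection{Entropy-regularized potential games}

Let $\cH(\pi_i)=-\langle\pi_i,\log\pi_i\rangle$ and $\cH(\pi)=\sum_i\cH(\pi_i)$. For $\tau>0$, the regularized utilities and potential are
\[
    u_{i,\tau}(\pi)=u_i(\pi)+\tau\cH(\pi_i),\qquad
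    \Phi_\tau(\pi)=\Phi(\pi)+\tau\cH(\pi).
\]
The largest regularized gain available to a single agent is
\[
    \gap(\pi)=\max_{i\in[N],\ \mu\in\Delta(\cA)}\big[u_{i,\tau}(\mu,\pi_{-i})-u_{i,\tau}(\pi)\big].
\]
A policy with zero gap is a QRE \cite{MP95}, and one with gap at most $\epsilon$ is an $\epsilon$-QRE. Taking $\tau=0$ defines $\texttt{NE-gap}$ and $\epsilon$-Nash equilibria ($\epsilon$-NE).

\section{Finite-Time Global Convergence of Independent NPG}\label{sec:results}

\subsection{The independent NPG method}

The method starts from a fully mixed $\pi^{(0)}$. Under softmax parameterization, NPG \cite{Kak01} with learning rate $\eta>0$ has all agents simultaneously apply the update \cite{CCC22}
\begin{equation}\label{eq:update}
    \pi_i^{(t+1)}(a)\propto\pi_i^{(t)}(a)^{1-\eta\tau}\exp\big(\eta\,r_i^{(t)}(a)\big).
\end{equation}
Here and below, a superscript $(t)$ on $r_i$, $\Phi_\tau$ or $\gap$ means evaluation at $\pi^{(t)}$. Every iterate is fully mixed. Let $\pi_i^{\star(0)}\propto\exp(r_i^{(0)}/\tau)$ be agent $i$'s initial regularized best response. As in the proof in \cite{CCC22}, the initial error is measured by\footnote{Taking the norm over joint actions instead can only increase it, since each vector $\log\pi_j^{(0)}-\log\pi_j^{\star(0)}$ has both a nonnegative and a nonpositive entry. The theorem therefore holds under either reading.}
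\[
    \big\|\log\pi^{(0)}-\log\pi^{\star(0)}\big\|_\infty
    :=\max_{i\in[N]}\big\|\log\pi_i^{(0)}-\log\pi_i^{\star(0)}\big\|_\infty .
\]

\subsection{Finite-time global convergence}

Recall that $L=\min\{\sqrt N,\Phi_{\max}\}$. The main result is the following.

\begin{theorem}\label{thm:main}
If $0<\eta\le1/(L+\tau)$, then for every $T\ge1$ the iterates \eqref{eq:update} satisfy
\[
    \frac1T\sum_{t=1}^T\gap^{(t)}
    \le\frac1{\eta\tau T}\Big(2\tau\big\|\log\pi^{(0)}-\log\pi^{\star(0)}\big\|_\infty
    +\sqrt{2\eta T\big(\Phi_\tau^{(T)}-\Phi_\tau^{(0)}\big)}\Big).
\]
\end{theorem}

This contains \cite[Theorem 3.1]{CCC22}, which assumes the stronger condition $\eta\le\frac1{2(\min\{\sqrt N,2\Phi_{\max}\}+\tau)}$ and gives the same bound with an extra factor of $2$ on the square root. The estimates in the proof also yield an iteration complexity, derived in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:rate}
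Let $\epsilon>0$, start from uniform policies, and take $\eta=1/(L+\tau)$. Then $\frac1T\sum_{t=1}^T\gap^{(t)}\le\epsilon$ for every positive integer
\[
    T\ge\frac{(2+\tau)(L+\tau)\Phi_{\max}}{\tau^2\epsilon\max\{\epsilon,8\tau\}}.
\]
\end{corollary}

\paragraph{Finding approximate NEs.}
Since $0\le\cH(\pi_i)\le\log|\cA|$, we have $\texttt{NE-gap}\le\gap+\tau\log|\cA|$. For $\epsilon\le1$ and $|\cA|\ge2$, choosing $\tau=\epsilon/(2\log|\cA|)$ therefore produces an $\epsilon$-NE among the first $\mathcal O\big((L+\tau)\Phi_{\max}\epsilon^{-4}\log^2|\cA|\big)$ iterates. This recovers the $\epsilon^{-4}$ rate of \cite{CCC22} but does not improve it.

\paragraph{Comparisons with prior art.}
The original ascent estimate \cite[Lemma 4.3]{CCC22} has two proofs, one for each term of the minimum. The $\sqrt N$ term comes from telescoping through $N$ hybrid policies and bounding the errors with Young's and Pinsker's inequalities. The $\Phi_{\max}$ term comes from a second decomposition, together with a logarithmic inequality applied to the joint and individual likelihood ratios. Here both terms are read off the single identity \eqref{eq:hessian}, in one display each. The remainder of the original proof uses an auxiliary unnormalized sequence, a Lipschitz lemma for the log-softmax map, and a double sum obtained by unrolling a recursion. Working with the span removes the first two, and summing the recursion directly removes the third.

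\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We need one lemma, which concerns the game and not the algorithm.

\begin{lemma}\label{lem:convex}
The function $\Phi-L\cH$ is convex on the set of fully mixed joint policies.
\end{lemma}
\begin{proof}
The computation is given in Appendix~\ref{app:lemma}.
\end{proof}

Throughout the proof, $x\equiv y$ means that $x-y$ is a multiple of $\mathbf 1$. Such a difference affects neither spans nor inner products with a difference of two distributions. Define
\[
    g_i^{(t)}=r_i^{(t)}-\tau\log\pi_i^{(t)},\qquad
    D_t=\max_{i\in[N]}\spn\big(g_i^{(t)}\big),\qquad
    \delta_t=\Phi_\tau^{(t+1)}-\Phi_\tau^{(t)} .
\]
The update \eqref{eq:update} then reads
\begin{equation}\label{eq:logupdate}
    \log\pi_i^{(t+1)}\equiv\log\pi_i^{(t)}+\eta\,g_i^{(t)}.
\end{equation}

\subsection{Step 1: obtain ascent from convexity}

By Lemma~\ref{lem:convex}, the concavity of $\cH$, and $\eta(L+\tau)\le1$, the function
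\[
    \Psi:=\eta\Phi_\tau-\cH=\eta(\Phi-L\cH)-\big(1-\eta(L+\tau)\big)\cH
\]
is convex. We have $\nabla_{\pi_i}\Phi\equiv r_i^\pi$ by \eqref{eq:potential}, and $\nabla_{\pi_i}\cH\equiv-\log\pi_i$. Hence \eqref{eq:logupdate} says that $\nabla_{\pi_i}\Psi(\pi^{(t)})\equiv\log\pi_i^{(t+1)}$. Since $\Psi$ lies above its tangent at $\pi^{(t)}$,
\[
    \eta\delta_t\ge\cH(\pi^{(t+1)})-\cH(\pi^{(t)})
    +\sum_i\big\langle\log\pi_i^{(t+1)},\,\pi_i^{(t+1)}-\pi_i^{(t)}\big\rangle
    =\KL{\pi^{(t)}}{\pi^{(t+1)}} .
\]
Thus $\delta_t\ge0$, and Pinsker's inequality on $\cA^N$ gives
\begin{equation}\label{eq:move}
    2\,\TV\big(\pi^{(t)},\pi^{(t+1)}\big)\le\sqrt{2\eta\delta_t}.
\end{equation}

\subsection{Step 2: contract the span}

By \eqref{eq:logupdate} and the definition of $g_i^{(t)}$,
\[
    g_i^{(t+1)}\equiv(1-\eta\tau)\,g_i^{(t)}+\big(r_i^{(t+1)}-r_i^{(t)}\big).
\]
Each entry of $r_i^\pi$ is the expectation under $\pi$ of a fixed $[0,1]$-valued function. By \eqref{eq:basic}, it changes by at most $\TV(\pi^{(t)},\pi^{(t+1)})$ in one step, so $r_i^{(t+1)}-r_i^{(t)}$ has span at most twice that. Taking spans, and using \eqref{eq:move} and $\eta\tau\le1$, we get
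\begin{equation}\label{eq:recursion}
    D_{t+1}\le(1-\eta\tau)D_t+\sqrt{2\eta\delta_t}.
\end{equation}

\subsection{Step 3: sum the gaps}

For any $\mu\in\Delta(\cA)$, expanding the definitions gives
\begin{equation}\label{eq:gain}
    u_{i,\tau}\big(\mu,\pi_{-i}^{(t)}\big)-u_{i,\tau}\big(\pi^{(t)}\big)
    =\big\langle g_i^{(t)},\mu-\pi_i^{(t)}\big\rangle-\tau\,\KL{\mu}{\pi_i^{(t)}} .
\end{equation}
Therefore $\gap^{(t)}\le D_t$. Now sum \eqref{eq:recursion} over $0\le t<T$, use $\sum_{t=0}^{T-1}D_t\le D_0+\sum_{t=1}^TD_t$, and apply Cauchy--Schwarz:
\[
    \eta\tau\sum_{t=1}^TD_t
    \le D_0+\sum_{t=0}^{T-1}\sqrt{2\eta\delta_t}
    \le D_0+\sqrt{2\eta T\big(\Phi_\tau^{(T)}-\Phi_\tau^{(0)}\big)} .
\]
Finally, $g_i^{(0)}\equiv\tau(\log\pi_i^{\star(0)}-\log\pi_i^{(0)})$, so $D_0\le2\tau\|\log\pi^{(0)}-\log\pi^{\star(0)}\|_\infty$. Dividing by $\eta\tau T$ proves the theorem. \qed

\section{Conclusions and Discussions}\label{sec:conclusion}

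The convergence of independent entropy-regularized NPG follows from the convexity of $\Phi-L\cH$ and a scalar recursion. The admissible learning rate $1/(L+\tau)$ is the one up to which this convexity passes to $\eta\Phi_\tau-\cH$. Cen, Chen and Chi asked whether the dependence on $\epsilon$ can be improved, and Corollary~\ref{cor:rate} does so for QRE at fixed $\tau$. Two parts of their questions are not settled here:
\begin{itemize}
\item Is $\epsilon^{-4}$ the true cost of reaching an $\epsilon$-NE with this method?
\item Does Lemma~\ref{lem:convex} have a counterpart that gives a comparable analysis of Markov potential games?
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:convex}}\label{app:lemma}

Fix a fully mixed $\pi$ and vectors $v_1,\dots,v_N\in\mathbb R^{\cA}$, each with entries summing to zero. Let primes denote derivatives at $s=0$ along the line $(\pi_i+sv_i)_{i\in[N]}$. Draw $\bm a\sim\pi$, and put $X_i=v_i(a_i)/\pi_i(a_i)$ and $S=\sum_iX_i$. The $X_i$ are independent and centered, so
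\[
    V:=\E[S^2]=\sum_i\E[X_i^2]=\sum_i\sum_{a\in\cA}\frac{v_i(a)^2}{\pi_i(a)}=-\cH'' .
\]
We must therefore show that $\Phi''\ge-LV$. Along the line, the potential equals $\E\big[\Phi(\bm a)\prod_i(1+sX_i)\big]$, and hence
\begin{equation}\label{eq:hessian}
    \Phi''=\sum_i\E\big[\Phi(\bm a)\,X_i\,(S-X_i)\big].
\end{equation}
Since $0\le\Phi(\bm a)\le\Phi_{\max}$, this gives
\[
    \Phi''=\E\big[\Phi(\bm a)S^2\big]-\sum_i\E\big[\Phi(\bm a)X_i^2\big]\ge-\Phi_{\max}V .
\]
By \eqref{eq:potential}, the product $(\Phi(\bm a)-u_i(\bm a))(S-X_i)$ is independent of the centered variable $X_i$. So we may also replace $\Phi$ by $u_i$ in the $i$-th term of \eqref{eq:hessian}. As $|u_i|\le1$ and $\E[(S-X_i)^2]\le V$, two applications of Cauchy--Schwarz give
\[
    \Phi''=\sum_i\E\big[u_i(\bm a)\,X_i\,(S-X_i)\big]
    \ge-\sqrt V\sum_i\sqrt{\E[X_i^2]}\ge-\sqrt N\,V .
\]
Together, the two bounds say that $\Phi''\ge-LV$. \qed

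\section{Proof of Corollary~\ref{cor:rate}}\label{app:cor}

Let $d=\TV(\mu,\pi_i^{(t)})\in[0,1]$. By \eqref{eq:basic}, the right side of \eqref{eq:gain} is at most $D_td-2\tau d^2$. Maximizing over $d$ shows that
\begin{equation}\label{eq:twogaps}
    \gap^{(t)}\le\min\Big\{D_t,\ \frac{D_t^2}{8\tau}\Big\}.
\end{equation}
The right side of \eqref{eq:recursion} is a convex combination of $D_t$ and $\sqrt{2\eta\delta_t}/(\eta\tau)$. Convexity of the square thus gives $D_{t+1}^2\le(1-\eta\tau)D_t^2+2\delta_t/\tau$. Summing as in Step~3,
\[
    \eta\tau\sum_{t=1}^TD_t^2\le D_0^2+\frac2\tau\big(\Phi_\tau^{(T)}-\Phi_\tau^{(0)}\big).
\]
Uniform policies maximize entropy, so $\Phi_\tau^{(T)}-\Phi_\tau^{(0)}\le\Phi_{\max}$. They also give $D_0=\max_i\spn(r_i^{(0)})$, which is at most $1$ and, by \eqref{eq:potential}, at most $\Phi_{\max}$. Hence $D_0^2\le\Phi_{\max}$, and
\[
    \frac1T\sum_{t=1}^TD_t^2\le M:=\frac{(2+\tau)(L+\tau)\Phi_{\max}}{\tau^2T}.
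\]
By \eqref{eq:twogaps} and Cauchy--Schwarz, the average gap is at most $\min\{\sqrt M,\,M/(8\tau)\}$. This is at most $\epsilon$ once $M\le\epsilon\max\{\epsilon,8\tau\}$, which is the stated condition on $T$. \qed

\end{document}
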